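# Self-Correcting BFGS Corrects Its Own Bias: A Sharp Accuracy Limit with One Gradient per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-correcting BFGS method of Curtis (2016) uses each stochastic gradient twice: to update the scaling matrix, and as the vector that this matrix multiplies. The resulting steps are biased, and the original analysis assumes that they are nevertheless descent steps on average. This paper determines the cost of that reuse for the unmodified limited memory method. Suppose that the noise covariance has trace at most $\sigma^2$ and largest eigenvalue at most $\lambda$. On any smooth objective that is bounded below, the method reaches a gradient norm of order $(\sigma\lambda)^{1/3}$, with the same order of complexity as the stochastic gradient method. An example shows that this accuracy is sharp for every memory length and all damping parameters. For Gaussian noise, the guarantee improves to order $\sqrt\lambda$. The analysis rests on an identity showing that, outside a subspace of dimension at most four, the reused sample acts as a momentum term. This momentum is shown to forget uphill directions at a geometric rate.

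## 1. Introduction

Analyses of stochastic quasi-Newton methods usually rely on two precautions. One is to fix the scaling matrix before drawing the gradient that it multiplies. The other is to avoid differences of independent stochastic gradients, by means of repeated samples, Hessian-vector products, or overlapping batches. Examples of one or both can be found in (Schraudolph et al., 2007; Mokhtari & Ribeiro, 2015; Byrd et al., 2016; Berahas et al., 2016; Wang et al., 2017).

The self-correcting method of Curtis (2016) takes neither precaution. It draws one gradient $g_k$ per iteration, damps the difference $g_k-g_{k-1}$ until the conditions of Byrd & Nocedal (1989) hold, updates the matrix $M_k$, and moves along $-M_kg_k$. Its convergence theory assumes that $\nabla f(w_k)^T\mathbb E[M_kg_k]$ is at least a fixed multiple of $\|\nabla f(w_k)\|^2$. As Curtis points out, unbiasedness of $g_k$ does not give this inequality, because $M_k$ depends on $g_k$. The question addressed here is what accuracy the method attains when the assumption is dropped.

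Eigenvalue bounds alone say little. Let $a$ be the true gradient and let the noise $\xi$ be orthogonal to $a$ with norm $\sigma$. The matrix $M=I-(a\xi^T+\xi a^T)/(2\sigma\|a\|)$ has spectrum in $[\frac12,\frac32]$, yet
$$a^TM(a+\xi)=\|a\|^2-\tfrac12\sigma\|a\|.$$
Thus, a well-conditioned matrix that depends on the sample can send every step uphill once $\|a\|<\sigma/2$.

Related guarantees accordingly control the whole gradient error. Xie et al. (2020) lengthen the differencing interval of BFGS and reach a neighborhood proportional to a bound on the norm of that error. Menickelly et al. (2023) dispense with common random numbers by using gradient estimates of controlled accuracy. Fang et al. (2026) treat stochastic preconditioners by normalizing the steps and bounding the error of the gradient estimate. None of these results shows that the method of Curtis makes progress below the noise level $\sigma$.

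### 1.1. Contributions

Let $r_{\rm eff}:=\sigma^2/\lambda$ denote the effective rank of the noise.

- A self-correcting property is proved for the angle between the step and the *true* gradient (Theorem 4). It holds along every run. The property of Byrd and Nocedal concerns only the angle with the stochastic gradient.
- The limited memory method is shown to reach gradient norm $O(\sigma r_{\rm eff}^{-1/3})$ for all unbiased noise with finite variance, and $O(\sigma r_{\rm eff}^{-1/2})$ for Gaussian noise (Theorem 6). Convexity is not needed, and the constants do not depend on the dimension.
- A matching lower bound is proved on $f(w)=\frac12\|w\|^2$ with i.i.d. bounded noise (Theorem 7). In particular, the exponent $1/3$ is exact.
- When high-rank noise of nearly constant norm dominates, the method is shown to reduce to a heavy-ball iteration. Its coefficients depend neither on the memory length nor on the objective (Proposition 9).

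Several ingredients have precedents. Links between BFGS and conjugate gradients go back to Shanno (1978) and Nazareth (1979). The momentum coefficient found here is a damped analogue of that of Dai & Yuan (1999), whose method has a deterministic self-adjusting property (Dai, 2001). Skewed noise with rare events has been used to expose the bias of Adam (Reddi et al., 2018) and of gradient clipping (Koloskova et al., 2023).

## 2. Fundamentals

Consider the minimization of $f:\mathbb R^d\to\mathbb R$. Write $a_k:=\nabla f(w_k)$ and $g_k=a_k+\xi_k$. Let $\mathcal F_k$ be the history through the drawing of $g_k$, and let $\mathbb E_k$ and $\mathbb P_k$ be conditioned on $\mathcal F_k$. Norms are Euclidean or spectral. The inverse BFGS update is
$$\mathcal B(N,p,u):=\Big(I-\frac{up^T}{p^Tu}\Big)^TN\Big(I-\frac{up^T}{p^Tu}\Big)+\frac{pp^T}{p^Tu},$$
with $\mathcal B(N,0,u):=N$.

Fix $0<\eta<1<\theta$ and deterministic stepsizes $\alpha_k>0$. Starting with $p_0=g_0=0$, the iteration is
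$$M_k=\mathcal B(N_k,p_{k-1},u_{k-1}),\qquad p_k=M_kg_k,\qquad w_{k+1}=w_k-\alpha_kp_k. \tag{1}$$
Here
$$u_k=\beta_kp_k+(1-\beta_k)(g_k-g_{k+1}), \tag{2}$$
and $\beta_k$ is the smallest number in $[0,1]$ for which
$$\eta\|p_k\|^2\le p_k^Tu_k\quad\text{and}\quad\|u_k\|^2\le\theta\,p_k^Tu_k. \tag{3}$$
The pair $(s_k,v_k)$ of Curtis (2016) equals $-\alpha_k(p_k,u_k)$ and gives the same update.

**Algorithm SC-L-BFGS** with memory $m\ge1$ is the case in which $N_k$ is obtained from $I$ by applying, in order, the pairs $(p_j,u_j)$ with $\max\{1,k-m\}\le j\le k-2$. The upper bounds require only the following.

**Assumption 1.** *Each $N_k$ is symmetric and $\mathcal F_{k-1}$-measurable. For some $\Lambda\ge\max\{2,1/\eta\}$, all $N_k$ and $M_k$ have spectrum in $[1/\Lambda,\Lambda]$.*

Under (3), one has the standard bounds
$$\|\mathcal B(N,p,u)\|\le(\theta\|N\|+1)/\eta,\qquad \|\mathcal B(N,p,u)^{-1}\|\le\|N^{-1}\|+\theta.$$
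Hence SC-L-BFGS always satisfies Assumption 1, with $\Lambda=(2\theta/\eta)^m$. The dense method, $N_k=M_{k-1}$, satisfies it for a suitable $\Lambda$ if $N_k$ is reset to $I$ whenever its spectrum leaves a fixed compact interval in $(0,\infty)$.

**Assumption 2.** *The function $f$ has finite infimum $f_{\inf}$ and an $L$-Lipschitz gradient. There are constants $0<\sqrt\lambda\le\sigma_0\le\sigma$ such that, for all $k$,*
$$\mathbb E_{k-1}[\xi_k]=0,\qquad\mathbb E_{k-1}\|\xi_k\|^2\le\sigma^2,\qquad\mathbb E_{k-1}[\xi_k\xi_k^T]\preceq\lambda I,$$
$$\sigma_0^2\,\mathbb P_{k-1}(\|\xi_k\|<\sigma_0)\le\lambda. \tag{4}$$

Condition (4) is no restriction, since it always holds with $\sigma_0=\sqrt\lambda$. A larger $\sigma_0$ records that the noise is rarely short. For Gaussian noise with covariance of trace $\sigma^2\ge4\lambda$, the variance of $\|\xi_k\|^2$ is at most $2\lambda\sigma^2$, so Chebyshev's inequality permits $\sigma_0=\sigma/2$.

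The accuracy limit will turn out to be
$$\epsilon_*:=\min\big\{(\sigma\lambda)^{1/3},\ (\sigma\lambda/\sigma_0)^{1/2}\big\}\ \ge\sqrt\lambda. \tag{5}$$
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\Lambda$ and may change between occurrences.

## 3. Self-Correcting Properties of the Search Directions

Let $W_k:=\operatorname{span}\{a_k,\ g_{k-1},\ p_{k-1},\ N_k^{-1}p_{k-1}\}$, a subspace that is known before $g_k$ is drawn. Let $e_k$ be the projection of $\xi_k$ onto $W_k$ in the inner product defined by $N_k$. Set
$$\zeta_k:=\xi_k-e_k,\qquad b_k:=a_k+e_k,\qquad\kappa_k:=\frac{1-\beta_{k-1}}{p_{k-1}^Tu_{k-1}},\qquad\mu_k:=\kappa_k\,\zeta_k^TN_k\zeta_k\ge0,$$
where $\kappa_k:=0$ if $p_{k-1}=0$. Thus $g_k=b_k+\zeta_k$.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$M_k\zeta_k=N_k\zeta_k+\mu_kp_{k-1},\quad\text{so that}\quad p_k=M_kb_k+N_k\zeta_k+\mu_kp_{k-1}. \tag{6}$$
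*Moreover, $\mathbb E_{k-1}\|e_k\|^2\le\Lambda^2\lambda\dim W_k$ and $\mu_k\|p_{k-1}\|\le\Lambda^2\|\xi_k\|$. If $g_k\neq0$, then*
$$\omega_k:=\frac{\mu_k\|p_{k-1}\|}{\|p_k\|}\le\rho_0+\Lambda^2\frac{\|b_k\|}{\|g_k\|},\qquad\rho_0:=\sqrt{1-\Lambda^{-4}}. \tag{7}$$
*The same conclusions hold for any larger $\mathcal F_{k-1}$-measurable subspace in place of $W_k$.*

Since $a_k^TN_k\zeta_k=0$, the large part $\zeta_k$ of the noise affects descent only by amplifying the previous direction. This helps if that direction was downhill and hurts if it was uphill.

Inequality (7) shows that an uphill slope contracts when the noise dominates. It gives no contraction when the signal and the noise are comparable. The next theorem covers all signal-to-noise ratios. Define $S_k:=\|a_k\|+\sigma_0$, $\Delta_k:=\|a_k-a_{k-1}\|$ with $\Delta_1:=0$, and
$$r_k:=\min\Big\{\|e_k\|,\frac{\|e_k\|^2}{S_k}\Big\}+\sigma_0\,\mathbf 1\big\{\max(\|a_k\|,\|\xi_k\|)<\sigma_0\big\}.$$

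**Theorem 4.** *Under Assumptions 1 and 2, there is $\rho\in[\frac12,1)$, depending only on $\Lambda$, such that every run satisfies*
$$-a_{k+1}^Tp_k\le CR_k\|p_k\|\quad\text{for all }k\ge0,\qquad\text{where }R_k:=\sum_{j=1}^k\rho^{k-j}(r_j+\Delta_{j+1}).$$

The quantities $\Delta_j$ are controlled by the stepsize. By Lemma 3 and (4),
$$\mathbb E_{k-1}[r_k]\le C\lambda/S_k. \tag{8}$$
The uphill slope is therefore governed by $\lambda$ rather than by $\sigma^2$.

## 4. Attainable Accuracy

### 4.1. Global Convergence

Adding a multiple of $R_{k-1}$ to the objective yields a descent inequality.

**Lemma 5.** *Let Assumptions 1 and 2 hold and let $\{\alpha_k\}$ be nonincreasing. There are $C_1,C_2>0$, depending only on $\Lambda$, such that*
$$\Phi_k:=f(w_k)-f_{\inf}+C_1\sigma\alpha_kR_{k-1}\quad\text{and}\quad\Gamma(t):=\frac{t^2}{2\Lambda}-C_2\lambda\Big(1+\frac{\sigma}{t+\sigma_0}\Big)$$
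*satisfy*
$$\mathbb E_{k-1}[\Phi_{k+1}]\le\Phi_k-\alpha_k\Gamma(\|a_k\|)+CL\alpha_k^2(\|a_k\|^2+\sigma^2).$$

**Theorem 6.** *Under Assumptions 1 and 2, there is $C_0$, depending only on $\Lambda$, for which the following hold.*

*(a) Let $\epsilon\ge C_0\epsilon_*$ and $\alpha_k\equiv\alpha\le(c/L)\min\{1,\epsilon^2/\sigma^2\}$. Then $\tau:=\inf\{k:\|\nabla f(w_k)\|\le\epsilon\}$ satisfies*
$$\mathbb E[\tau-1]\le\frac{8\Lambda(f(w_1)-f_{\inf})}{\alpha\epsilon^2}.$$

*(b) If $\alpha_k\equiv\alpha\le c/L$, then, for all $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(w_k)\|^2\le C\Big(\frac{f(w_1)-f_{\inf}}{\alpha K}+\alpha L\sigma^2+\frac{\sigma\lambda}{\sigma_0}\Big).$$

*(c) Suppose that*
$$\{\alpha_k\}\text{ is nonincreasing},\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{9}$$
*Then $\liminf_k\|\nabla f(w_k)\|\le C_0\epsilon_*$ almost surely. If also $\|\nabla f\|^2\ge2c_f(f-f_{\inf})$ for some $c_f>0$, as for a $c_f$-strongly convex function, then almost surely*
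$$\limsup_k\,(f(w_k)-f_{\inf})\le\frac{C_0^2\epsilon_*^2}{2c_f}.$$

The dependence on the three noise parameters is sharp.

**Theorem 7.** *For each $m\ge1$ and $0<\eta<1<\theta$, there is $c>0$ with the following property. Whenever $0<\sqrt\lambda\le\sigma_0\le c\sigma$, there are a dimension $d$ and i.i.d. finitely supported noise satisfying Assumption 2 such that SC-L-BFGS, applied to $f(w)=\frac12\|w\|^2$, satisfies*
$$\liminf_k\|\nabla f(w_k)\|\ge c\,\epsilon_*\quad\text{almost surely}$$
*for every starting point and all stepsizes obeying (9).*

Suppose that only $\sigma^2$ and $\lambda\le\sigma^2$ are prescribed. Apply Theorem 7 with $\lambda':=\min\{\lambda,c^2\sigma^2\}$ and $\sigma_0=\sqrt{\lambda'}$. Together with Theorem 6(c), this shows that the worst-case accuracy is of exact order $(\sigma\lambda)^{1/3}$.

The example uses rare *short* gradients that are tilted in a fixed direction. After such a gradient, the next update stretches the short step to the length of the typical noise, and the tilt is magnified with it.

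### 4.2. Practical Considerations

Averaging $n$ conditionally independent samples divides $\sigma^2$ and $\lambda$ by $n$. Theorem 6(a), with its largest admissible stepsize, thus gives the following.

**Corollary 8.** *Let $\sigma^2$ and $\lambda$ refer to one sample, and let $\epsilon>0$. With batches of size $n=\lceil C_0^2(\sigma\lambda)^{2/3}/\epsilon^2\rceil$, SC-L-BFGS reaches a point with $\|\nabla f\|\le\epsilon$ after an expected number of samples at most*
$$CL(f(w_1)-f_{\inf})(\epsilon^{-2}+\sigma^2\epsilon^{-4}).$$

This is the order attained by the stochastic gradient (SG) method (Ghadimi & Lan, 2013). Making the whole gradient error of order $\epsilon$ requires batches of order $\sigma^2/\epsilon^2$. Up to constants and rounding, the batches in Corollary 8 are smaller by the factor $r_{\rm eff}^{2/3}$.

The identity (6) also describes the steps themselves. For SC-L-BFGS, enlarge $W_k$ by the pairs stored in $N_k$. These pairs span a space containing the range of $N_k-I$. Hence $W_k$ is $N_k$-invariant, $\dim W_k\le2m+1$, the projection onto $W_k$ is Euclidean, and $N_k\zeta_k=\zeta_k$. Consequently,
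$$p_k=g_k+\mu_kp_{k-1}+(M_k-I)b_k. \tag{10}$$

**Proposition 9.** *Consider SC-L-BFGS with $\theta>2$ and the enlarged subspaces. Suppose that $\|b_j\|\le\delta\sigma$ and $\big|\|g_j\|-\sigma\big|\le\delta\sigma$ for $j\in\{k,k+1\}$. Set $D_j:=\|p_j\|^2/\sigma^2$ and*
$$\bar\mu(D):=1\Big/\max\Big\{1,\frac{\eta(D-1)}{1-\eta}\Big\}.$$
*Then, for sufficiently small $\delta$ and with constants depending only on $(m,\eta,\theta)$,*
$$p_{k+1}=g_{k+1}+\bar\mu(D_k)p_k+O(\delta\sigma),\qquad D_{k+1}=1+\bar\mu(D_k)^2D_k+O(\delta).$$

For Gaussian noise of high effective rank, the hypothesis holds with high probability when $\|\nabla f\|\ll\sigma$.

In the limiting recursion ($\delta=0$), started from $D=1$, the value $D_k$ increases by one until it exceeds $1/\eta$. It then stays in $[1/\eta-\eta,\,1/\eta+1]$, because the map is decreasing beyond $1/\eta$ and sends $1/\eta+1$ to $1/\eta-\eta+\eta^2$. The squared weight of $g_i$ in $p_k$ is
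$$\prod_{j=i}^{k-1}\bar\mu(D_j)^2=\frac{D_k}{D_i}\prod_{j=i+1}^k\Big(1-\frac1{D_j}\Big).$$
Once $D_i$ is in the above interval, the total weight of $g_i$ over all steps is therefore $2/\eta+O(1)$ as $\eta\to0$.

In this regime, the method acts as a heavy-ball iteration with effective stepsize about $2\alpha/\eta$. This may bear on the `rcv1` experiments in (Curtis, 2016), where the best stepsizes for SG were the largest ones tested. That explanation has not been tested here.

## 5. Conclusion

Reusing the current gradient in the self-correcting update limits the attainable accuracy to the order $\epsilon_*$ in (5). Relative to the noise level, this limit vanishes as the effective rank of the noise grows.

The results have three limitations. The constants in the upper bounds are polynomial in $\Lambda$, and so exponential in $m$ with the bound of §2. The dense method is covered only with a spectral safeguard. Sharpness in the additional parameter $\sigma_0$ is proved only for $\sigma_0\le c\sigma$, and no lower bound is claimed for Gaussian noise.

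## References

Berahas, A. S., Nocedal, J., and Takáč, M. A multi-batch L-BFGS method for machine learning. *NIPS*, 2016.

Byrd, R. H. and Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, 1989.

Byrd, R. H., Hansen, S. L., Nocedal, J., and Singer, Y. A stochastic quasi-Newton method for large-scale optimization. *SIAM J. Optim.*, 26, 2016.

Curtis, F. E. A self-correcting variable-metric algorithm for stochastic optimization. *ICML*, 2016.

Dai, Y.-H. New properties of a nonlinear conjugate gradient method. *Numer. Math.*, 89, 2001.

Dai, Y.-H. and Yuan, Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, 10, 1999.

Fang, Y., Demmel, J., and Lavaei, J. Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise. arXiv:2602.13413, 2026.

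Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23, 2013.

Koloskova, A., Hendrikx, H., and Stich, S. U. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

Menickelly, M., Wild, S. M., and Xie, M. A stochastic quasi-Newton method in the absence of common random numbers. arXiv:2302.09128, 2023.

Mokhtari, A. and Ribeiro, A. Global convergence of online limited memory BFGS. *JMLR*, 16, 2015.

Nazareth, L. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. *SIAM J. Numer. Anal.*, 16, 1979.

Reddi, S. J., Kale, S., and Kumar, S. On the convergence of Adam and beyond. *ICLR*, 2018.

Schraudolph, N. N., Yu, J., and Günter, S. A stochastic quasi-Newton method for online convex optimization. *AISTATS*, 2007.

Shanno, D. F. Conjugate gradient methods with inexact searches. *Math. Oper. Res.*, 3, 1978.

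Wang, X., Ma, S., Goldfarb, D., and Liu, W. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM J. Optim.*, 27, 2017.

Xie, Y., Byrd, R. H., and Nocedal, J. Analysis of the BFGS method with errors. *SIAM J. Optim.*, 30, 2020.

## A. Proofs

The following consequence of Assumption 1 is used repeatedly:
$$x^TN_ky=0\quad\Longrightarrow\quad\|x\|\le\Lambda\|x+y\|. \tag{11}$$

**Proof of Lemma 3.** Drop the index $k$, and write $p,u,\beta$ for $p_{k-1},u_{k-1},\beta_{k-1}$. Identity (6) is trivial if $p=0$. Otherwise, $N^{-1}p\in W$ gives $p^T\zeta=0$, so
$$M\zeta=N\zeta-\frac{u^TN\zeta}{p^Tu}\,p.$$
By (2), $u+(1-\beta)\zeta\in W$. Hence $u^TN\zeta=-(1-\beta)\zeta^TN\zeta$, which proves (6).

Since $p\in W$, the vectors $N\zeta$ and $p$ are orthogonal. Also, $\|N\zeta\|\ge\Lambda^{-2}\|M\zeta\|$. Therefore
$$\mu\|p\|\le\rho_0\|M\zeta\|.$$
By (11), $\|M\zeta\|\le\Lambda^2\|\xi\|$, which gives the stated bound on $\mu\|p\|$. The bounds $\|M\zeta\|\le\|p_k\|+\Lambda\|b\|$ and $\|p_k\|\ge\|g\|/\Lambda$ give (7).

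Finally, let $\{q_i\}$ be an $N$-orthonormal basis of $W$. Then $\|Nq_i\|^2\le\Lambda$, and
$$\mathbb E_{k-1}\|e\|^2\le\Lambda\sum_i\mathbb E_{k-1}(q_i^TN\xi)^2\le\Lambda^2\lambda\dim W.\qquad\square$$

**Proof of Theorem 4.** Let $z_k:=\max\{0,-a_k^Tp_k\}$. The proof combines two normalizations of this quantity,
$$x_k:=\frac{z_k}{\|p_k\|}\le\|a_k\|,\qquad\phi_k:=\frac{z_k}{g_k^Tp_k+z_k}\le1,$$
both defined as zero when $z_k=0$. Set
$$Y_k:=x_k+A\|a_k\|\phi_k,\qquad \bar r_k:=r_k+\Delta_k,$$
with $x_0=Y_0=\bar r_0=0$. For suitable $A$ and $\rho$, it will be shown that
$$Y_k\le\rho Y_{k-1}+C(\bar r_k+\bar r_{k-1}). \tag{12}$$
Unrolling (12) and using $\rho\ge\frac12$ gives $x_k\le CR_k$. The theorem then follows from $-a_{k+1}^Tp_k\le(x_k+\Delta_{k+1})\|p_k\|$.

Let $\delta\in(0,\frac14]$ be small. It is fixed in Step 4, and the constants before that step do not depend on it. Call $k$ *regular* if
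$$\|e_k\|\le\delta S_k,\qquad\Delta_k\le\delta S_k,\qquad\max\{\|a_k\|,\|\xi_k\|\}\ge\sigma_0.$$
By (11), $\|b_k\|$ and $\|\zeta_k\|$ are at most $\Lambda\|g_k\|$. For regular $k$, it follows that
$$S_k\le2\max\{\|a_k\|,\|\xi_k\|\}\le2\Lambda\|g_k\|+2\delta S_k.$$
Using also $g_k^Tp_k\ge\|p_k\|^2/\Lambda$, one obtains, for regular $k$,
$$S_k\le4\Lambda\|g_k\|\le4\Lambda^2\|p_k\|,\qquad\|e_k\|^2/S_k\le r_k,\qquad\|a_k\|\phi_k\le Cx_k. \tag{13}$$

*Step 1: a recursion for $x_k$.* Let $k$ be regular, and put $t:=\|a_k\|/\|g_k\|\le4\Lambda$. By (6),
$$a_k^Tp_k=a_k^TM_k(a_k+e_k)+\mu_ka_k^Tp_{k-1}. \tag{14}$$
Completing the square shows that the first term on the right is at least $-\Lambda\|e_k\|^2$. Thus, by (13),
$$x_k\le\omega_k(x_{k-1}+\Delta_k)+Cr_k. \tag{15}$$
Let $\gamma:=(1-\rho_0)/4$. By (7), (13), and Young's inequality,
$$\omega_k\le\rho_0+Ct+C\delta\le1-3\gamma+C\delta+Ct^2.$$
Since $x_{k-1}\le\|a_k\|+\Delta_k$, there is a constant $C'$ such that
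$$x_k\le(1-3\gamma+C\delta)x_{k-1}+C't^2\|a_k\|+C\bar r_k. \tag{16}$$
The next two steps produce a negative multiple of $t^2\|a_k\|$. In both, suppose that $k\ge2$, that $k-1$ and $k$ are regular, and that $z_k>0$.

*Step 2: the effect of damping.* Write $p:=p_{k-1}$ and $\psi:=-\kappa_ka_k^Tp$. Regularity gives $S_k\le2S_{k-1}\le C\|p\|$. Hence, by (3),
$$\kappa_k\|p\|\le\frac1{\eta\|p\|}\le\frac C{S_k}.$$
From (2) and $p^T\zeta_k=0$, one has $p^Tu_{k-1}\ge(1-\beta_{k-1})p^T(g_{k-1}-b_k)$. As $\|b_k-a_{k-1}\|\le2\delta S_k$, this implies
$$\kappa_k\,p^T(g_{k-1}-a_{k-1})\le1+C\delta.$$
If $z_{k-1}>0$, the inner product on the left is the denominator of $\phi_{k-1}$. Therefore $\kappa_kz_{k-1}\le(1+C\delta)\phi_{k-1}$, which also holds if $z_{k-1}=0$. It follows that
$$\max\{\psi,0\}\le(1+C\delta)\phi_{k-1}+C\Delta_k/S_k. \tag{17}$$

*Step 3: the effect of positive definiteness.* Drop the index $k$ from $a,e,\zeta,\xi,g,M,N$, and put $\bar a:=a+\psi\zeta$. By (6),
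$$a^TM\zeta=-\psi\,\zeta^TN\zeta\quad\text{and}\quad\zeta^TM\zeta=\zeta^TN\zeta,$$
so $\bar a^TM\zeta=0$. By (11), $\|a\|\le\Lambda\|\bar a\|$.

Let $Q:=\xi^Tp_k=g^Tp_k+z_k$. By (13), $c\|g\|^2\le Q\le C\|g\|^2$. Since $g=\bar a+e+(1-\psi)\zeta$,
$$(\psi-\phi_k)Q=(a+\psi\xi)^TMg=\bar a^TM(\bar a+e)+\psi\,e^Tp_k.$$
Here $|e^Tp_k|\le C\delta Q$, and
$$\bar a^TM(\bar a+e)\ge\tfrac12\bar a^TM\bar a-\tfrac12e^TMe\ge\frac{\|a\|^2}{2\Lambda^3}-\frac\Lambda2\|e\|^2.$$
Take $\delta$ small enough that $|e^Tp_k|\le Q$. Then, for a constant $c'>0$,
$$\phi_k\le(1+C\delta)\max\{\psi,0\}-c't^2+C\|e_k\|^2/S_k^2.$$
Insert (17) and multiply by $\|a_k\|\le\min\{S_k,\|a_{k-1}\|+\Delta_k\}$. Using (13) at $k-1$ and $k$, one finds
$$\|a_k\|\phi_k\le\|a_{k-1}\|\phi_{k-1}+C\delta x_{k-1}-c't^2\|a_k\|+C\bar r_k. \tag{18}$$

*Step 4: combination.* Set $A:=C'/c'$. Adding $A$ times (18) to (16) cancels the terms in $t^2$. Fix $\delta$ so small that the sum yields
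$$Y_k\le Y_{k-1}-2\gamma x_{k-1}+C\bar r_k.$$
By (13), $Y_{k-1}\le Cx_{k-1}$. This proves (12) in the case of Steps 2 and 3.

It remains to treat the other cases. If $z_k=0$, then $Y_k=0$. If $k=1$ is regular, then $\omega_1=0$, and (13) and (15) give $Y_1\le Cr_1$. Finally, an index $j$ that violates any of the three regularity conditions satisfies $\|a_j\|\le\bar r_j/\delta^2$. If $k$ or $k-1$ is such an index, then
$$Y_k\le(1+A)\|a_k\|\le C(\bar r_k+\bar r_{k-1}).\qquad\square$$

**Proof of Lemma 5.** By (14), Lemma 3, and Theorem 4, there is a constant $C_3$ with
$$a_k^Tp_k\ge\|a_k\|^2/\Lambda-\Lambda\|a_k\|\|e_k\|-C_3\|\xi_k\|R_{k-1}.$$
Smoothness gives
$$f(w_{k+1})\le f(w_k)-\alpha_ka_k^Tp_k+\tfrac12L\alpha_k^2\|p_k\|^2,\qquad R_k\le\rho R_{k-1}+r_k+L\alpha_k\|p_k\|.$$
Set $C_1:=C_3/(1-\rho)$. Since $\alpha_{k+1}\le\alpha_k$,
$$\Phi_{k+1}\le\Phi_k-\alpha_k\|a_k\|^2/\Lambda+\alpha_kU_k+CL\alpha_k^2(\|g_k\|^2+\sigma^2),$$
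where
$$U_k:=\Lambda\|a_k\|\|e_k\|+C_3(\|\xi_k\|-\sigma)R_{k-1}+C_1\sigma r_k.$$
The quantity $R_{k-1}$ is $\mathcal F_{k-1}$-measurable, so the middle term has nonpositive conditional mean. Lemma 3, Young's inequality, and (8) give
$$\mathbb E_{k-1}U_k\le\frac{\|a_k\|^2}{2\Lambda}+C_2\lambda\Big(1+\frac\sigma{S_k}\Big).$$
Consequently,
$$\Phi_{k+1}\le\Phi_k-\alpha_k\Gamma(\|a_k\|)+\nu_k, \tag{19}$$
where $\nu_k:=\alpha_k(U_k-\mathbb E_{k-1}U_k)+CL\alpha_k^2(\|g_k\|^2+\sigma^2)$. All terms are integrable, since $\mathbb E\|g_k\|^2<\infty$ by induction. Taking conditional expectations completes the proof. $\square$

The almost sure statements use an elementary lemma.

**Lemma 10.** *Let $X_{k+1}\le X_k+\alpha_kh_k+\nu_k$ for all large $k$, where (9) holds, $\sup_kh_k<\infty$, and $\sum_k\nu_k$ converges. Suppose that, for some $h>0$ and all large $k$, $X_k>\bar X$ implies $h_k\le-h$. Then $\limsup_kX_k\le\bar X$.*

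*Proof.* One has $X_j\le\bar X$ for infinitely many $j$, since otherwise the recursion would force $X_k\to-\infty$. For large $k$ with $X_k>\bar X$, let $j$ be the last such index before $k$. Then
$$X_k\le\bar X+\alpha_j\sup_ih_i+\sum_{i=j}^{k-1}\nu_i,$$
and $j\to\infty$ with $k$. $\square$

**Proof of Theorem 6.** For $t\ge\epsilon_*$, definition (5) gives $\lambda\le\epsilon_*^2$ and $\sigma\lambda/(t+\sigma_0)\le\epsilon_*^2$. Hence, for a suitable $C_0\ge1$,
$$\Gamma(t)\ge t^2/(4\Lambda)\quad\text{for all }t\ge C_0\epsilon_*. \tag{20}$$

(a) The event $\{\tau>k\}$ belongs to $\mathcal F_{k-1}$. On this event, Lemma 5, (20), and the stepsize bound give
$$\mathbb E_{k-1}\Phi_{k+1}\le\Phi_k-\alpha\epsilon^2/(8\Lambda).$$
Summing for the stopped process and using $\Phi_k\ge0$ yields $\sum_{k\ge1}\mathbb P(\tau>k)\le8\Lambda\Phi_1/(\alpha\epsilon^2)$, as claimed.

(b) Whenever $\alpha_k\le c/L$, Lemma 5 gives
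$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\frac{\alpha_k}{4\Lambda}\mathbb E\|a_k\|^2+C\alpha_k\Big(\frac{\sigma\lambda}{\sigma_0}+\alpha_kL\sigma^2\Big). \tag{21}$$
Sum over $k\le K$.

(c) Inequality (21) holds for all large $k$. Multiply it by $\alpha_k$, use $\alpha_{k+1}\mathbb E\Phi_{k+1}\le\alpha_k\mathbb E\Phi_{k+1}$, and sum. This shows that $\sum_k\alpha_k^2\mathbb E\|a_k\|^2<\infty$.

With constants now allowed to depend on the problem and the stepsizes,
$$\mathbb E(r_j+\Delta_{j+1})^2=O(1+\mathbb E\|a_j\|^2),\qquad R_k^2\le\frac1{1-\rho}\sum_{j\le k}\rho^{k-j}(r_j+\Delta_{j+1})^2.$$
Monotonicity of the stepsizes then gives $\sum_k\alpha_k^2\mathbb ER_{k-1}^2<\infty$. In particular, $\Phi_k-(f(w_k)-f_{\inf})\to0$ almost surely. Furthermore,
$$\mathbb EU_k^2=O(1+\mathbb E\|a_k\|^2+\mathbb ER_{k-1}^2).$$
Thus the martingale part of $\sum_k\nu_k$ is bounded in $L^2$, and its nonnegative part has finite mean. So $\sum_k\nu_k$ converges almost surely.

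If $\|a_k\|\ge C_0\epsilon_*$ for all large $k$, then (19) and (20) force $\Phi_k\to-\infty$, which is impossible. This proves the first claim.

For the second, fix $\bar X>C_0^2\epsilon_*^2/(2c_f)$. For large $k$, the inequality $\Phi_k>\bar X$ implies $\|a_k\|\ge C_0\epsilon_*$. Since $\Gamma$ is bounded below, Lemma 10 applies to (19) and gives $\limsup_k\Phi_k\le\bar X$. $\square$

**Proof of Theorem 7.** In this proof, constants depend only on $(m,\eta,\theta)$, and $\asymp$ denotes equality up to such constants. Scaling the iterates and the noise together, one may assume that $\sigma=1$.

*Step 1: the noise.* Put $q:=\max\{\sigma_0,\lambda^{1/3}\}$ and $\epsilon:=\sqrt{\lambda/q}$. Then $\epsilon=\epsilon_*\le q$. The hypothesis allows $q$ to be taken smaller than any given constant.

Let $\iota$ be the first coordinate vector. Take all of the following to be independent: $Z_k$ uniform on the other coordinate vectors and their negatives, and $J_k$ Bernoulli with mean $q$. Define
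$$\xi_k:=\epsilon(J_k-q)\,\iota+(1-J_k+qJ_k)Z_k.$$
This noise has mean zero, satisfies $\|\xi_k\|\ge q\ge\sigma_0$, and has $\mathbb E\|\xi_k\|^2\le1-q+2q^3\le1$. Its covariance is diagonal with entries at most $\max\{\lambda,1/(d-1)\}$. Thus Assumption 2 holds for large $d$. Call an index $j$ *short* if $J_j=1$.

By Theorem 6(c), whose constants do not depend on $d$, almost surely $\|w_k\|\le2C_0\epsilon$ for all large $k$.

Let $\ell:=\lceil\ln^2q\rceil$ and $\rho_1:=(1+\rho_0)/2$. For small $q$, one has $\ell\ge2m$ and $\rho_1^{\ell/2}\le q$. Choose an integer $T>2\ell+1$ with $\rho_0^{T-2\ell-1}\le\epsilon$. For a constant $c_0\in(0,\frac18]$ to be fixed below, define
$$G_k:=\{\|w_{k-T+1}\|\le2C_0\epsilon,\ \ \iota^Tw_{k-T+1}\ge-c_0\epsilon\}\in\mathcal F_{k-T}.$$
The main task is to prove that, for all large $k$,
$$\mathbb E_{k-T}[\iota^Tp_k]\ge c\epsilon\quad\text{on }G_k. \tag{22}$$
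The constants in Steps 2 and 3 do not depend on $c_0$.

*Step 2: estimates in the window $k-T<j\le k$.* The noise is bounded and $\alpha_k\to0$. Hence, for all $k$ beyond a deterministic index, $G_k$ implies that $\|a_j\|\le C\epsilon$ and $\iota^Ta_j\ge-2c_0\epsilon$ throughout the window.

Enlarge $W_j$ as in §4.2 and also by $\iota$, and let $\Pi_j$ be the orthogonal projector onto it. Then
$$\mathbb E_{j-1}\|\Pi_jZ_j\|^2\le\frac{2m+2}{d-1}.$$
Choose $d$ so large that the event
$$E:=\{\|\Pi_jZ_j\|\le\epsilon\text{ throughout the window}\}$$
satisfies $\mathbb P_{k-T}(E^c)\le q\epsilon$. Since $\|p_k\|\le C$ on $G_k$, the contribution of $E^c$ to (22) is at least $-Cq\epsilon$.

Now work on $G_k\cap E$, where $\|b_j\|\le C\epsilon$. At a short index, $\|g_j\|\asymp\|p_j\|\asymp q$. At any other index, $\|g_j\|\asymp\|p_j\|\asymp1$ and, by (7), $\omega_j\le\rho_1$.

Let $y_j:=\iota^Tp_j/\|p_j\|$. For $j>k-T+1$, identity (6) gives
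$$y_j=\omega_jy_{j-1}+\iota^TM_jb_j/\|p_j\|. \tag{23}$$
Using (7) and $|y_{j-1}|\le1$,
$$|y_j|\le\rho_0|y_{j-1}|+C\epsilon(1+J_j/q).$$
The choices of $T$ and $\ell$ yield the following.

(i) $|y_j|\le C\epsilon/q$ for $k-2\ell\le j\le k$.

(ii) $|y_j|\le C\epsilon$ if $(i,j]$ contains no short index for some $i$ with $k-2\ell\le i\le j-\ell/2$.

Next, suppose that $j\in(k-\ell,k]$ and that $(k-2\ell,j)$ contains no short index. By (ii) and (2), each of the $m$ pairs defining $M_j$ satisfies $\|p_i\|\asymp1$ and $|\iota^Tp_i|+|\iota^Tu_i|\le C\epsilon$. Applying the formula for $\mathcal B$ a total of $m$ times gives $\|M_j\iota-\iota\|\le C\epsilon$. Since $\iota^Tb_j=\iota^Tg_j$, it follows for such $j$ that
$$\iota^TM_jb_j\ge-C(c_0+q)\epsilon\quad\text{if $j$ is not short}, \tag{24}$$
$$\iota^Tp_j\ge(1-2c_0-Cq)\epsilon\ge\epsilon/2\quad\text{if $j$ is short}. \tag{25}$$

*Step 3: the drift.* Classify the outcomes in $E$ by the number of short indices in $(k-2\ell,k]$.

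If there are none, unroll (23) over the last $\ell$ indices. By (ii), (24), and $0\le\omega_j\le\rho_1$, one gets $\iota^Tp_k\ge-C(c_0+q)\epsilon$.

The probability of two or more is at most $4\ell^2q^2$. By (i), these outcomes contribute at least $-C\ell^2q\epsilon$.

The probability of exactly one, say $j$, is at most $2\ell q$. In this case $\iota^Tp_k\ge-C\epsilon$. For $j\le k-\ell$, this follows from (ii). For $j>k-\ell$, it follows by unrolling (23) from $y_j$, which is positive by (25).

A positive contribution comes from the subcase $j=k-1$, whose probability within $E$ is at least $q(1-q)^{2\ell}-q\epsilon\ge q/2$. Write $p:=p_{k-1}$, so that $\|p\|\asymp q$ and $\|g_{k-1}-g_k-p\|\le2$. Because $\eta<1<\theta$, there is $c'>0$ such that (3) holds for every $u$ with $\|u-p\|\le c'\|p\|$. Minimality of $\beta_{k-1}$ therefore gives
$$1-\beta_{k-1}\ge c'\|p\|/2.$$
Also, (3) implies $p^Tu_{k-1}\le\theta\|p\|^2$, and $\|\zeta_k\|\ge\frac12$. Hence $\mu_k\ge c/q$. By (6) and (25),
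$$\iota^Tp_k\ge\mu_k\epsilon/2-C\epsilon\ge c\epsilon/q.$$

Adding all contributions gives
$$\mathbb E_{k-T}[\iota^Tp_k]\ge(c-Cc_0-C\ell^2q)\epsilon\quad\text{on }G_k.$$
Fix $c_0$ small, and then take $q$ small. This proves (22).

*Step 4: conclusion.* Let $X_k:=\iota^Tw_k$ and
$$\nu_k:=-\alpha_k\mathbf 1_{G_k}\big(\iota^Tp_k-\mathbb E_{k-T}[\iota^Tp_k]\big).$$
Along each residue class modulo $T$, these are martingale differences of size $O(\alpha_k)$. So $\sum_k\nu_k$ converges almost surely.

One has $X_{k+1}=X_k+\alpha_kh_k+\nu_k$, where $h_k=-\mathbb E_{k-T}[\iota^Tp_k]$ on $G_k$ and $h_k=-\iota^Tp_k$ otherwise. Almost surely, $\{h_k\}$ is bounded, the steps tend to zero, and $\|w_k\|\le2C_0\epsilon$ eventually. Hence, for large $k$, the inequality $X_k>-c_0\epsilon/2$ implies $G_k$. Lemma 10 and (22) give $\limsup_kX_k\le-c_0\epsilon/2$. Since $\nabla f(w_k)=w_k$, the theorem follows. $\square$

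**Proof of Proposition 9.** Scale so that $\sigma=1$, and write $D:=D_k$. The vector $\zeta_{k+1}$ is orthogonal to $p_k$ and $g_k$, and $\zeta_k^TM_k\zeta_k=\|\zeta_k\|^2$. Therefore
$$p_k^Tg_k=1+O(\delta),\qquad p_k^Tg_{k+1}=O(\delta),\qquad g_k^Tg_{k+1}=O(\delta).$$
In particular, $1-O(\delta)\le D\le C$ and $\chi:=p_k^T(g_k-g_{k+1})=1+O(\delta)$.

For any $\beta\in[0,1]$, the vector $u$ defined as in (2) satisfies
$$p_k^Tu=\beta D+(1-\beta)\chi\ge1-O(\delta),$$
$$\|u\|^2=\beta^2D+2(1-\beta)+O(\delta)\le2p_k^Tu+O(\delta).$$
As $\theta>2$, the second inequality in (3) holds for every $\beta$ when $\delta$ is small. The first gives $\beta_k=0$ if $\eta D\le\chi$. Otherwise, it gives $1-\beta_k=(1-\eta)D/(D-\chi)$ and $p_k^Tu_k=\eta D$. In both cases,
$$\mu_{k+1}=\frac{\|\zeta_{k+1}\|^2}{\max\{\chi,\ \eta(D-\chi)/(1-\eta)\}}=\bar\mu(D)+O(\delta).$$
Substitution in (10) proves the first claim. Taking squared norms proves the second. $\square$
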